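# A Sorting Proof of the Sample Complexity of Fused Sliced Wasserstein on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fusion Stereographic Spherical Sliced Wasserstein (FS3W) divergence of Zhang, Qian, Luo and Yang compares spherical distributions along directions chosen by a neural network. Its main guarantee bounds the error of estimation from $n$ samples by a multiple of $\sqrt{(d+1)\log(n+1)/n}$. Learned directions call for a bound that is uniform over directions, which is usually obtained from Vapnik–Chervonenkis (VC) theory, covering numbers or chaining. We replace these tools with a three-line inequality about sorting, after which one Gaussian comparison leaves only a random walk to estimate. The proof covers every $p\ge1$, needs no Lipschitz assumption on the network, and gives the stronger, dimension-free bound $16\sqrt\pi\,pR^p/\sqrt n$. The original statement leaves three conventions implicit. We make them explicit and show by examples that it fails if any one is dropped.

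## 1 Introduction

Directional measurements and normalized feature vectors are naturally modeled by distributions on a sphere. Sliced optimal transport compares such distributions cheaply, because transport on a line is solved by sorting. Tran et al. [2024] slice after a stereographic projection. Zhang et al. let a network choose the slicing directions, which gives FS3W. Of their five propositions, we take the sample complexity bound (their Proposition 3) as the main theorem.

The difficulty is that the network sees the samples, so an estimate for each fixed direction is not enough. Nguyen et al. [2021] and Nguyen and Ho [2023] handle adaptive directions with the VC inequality for half-spaces, which produces the rate stated for FS3W. Niles-Weed and Rigollet [2022] and Lin et al. [2021] use nets of projections. Nietert et al. [2022] compare $W_p^p$ with $W_1$ and obtain the rate $d/\sqrt n$ for the max-sliced cost. All these bounds depend on the dimension.

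The closest work is that of Boedihardjo [2024], who proved the dimension-free rate $n^{-1/2}$ for max-sliced $W_1$. He symmetrizes with Gaussians and splits the increments of the resulting process into a direction part and a test-function part. He then applies entropy estimates and Talagrand's majorizing measure theorem. The related chain rule of Maurer [2016] also rests on majorizing measures. Nguyen [2026] gives a dimension-free bound with an explicit constant for $p=2$.

We keep Boedihardjo's symmetrization and his idea of splitting the increments, but we evaluate the test function on the *sorted* projections. A Lipschitz function of a sorted vector has bounded variation, so summation by parts replaces all entropy estimates. Our contributions are as follows:

- We prove an elementary sorting inequality that separates the direction from the test function.
- We deduce the FS3W bound, with an explicit constant and without the factor $\sqrt{(d+1)\log(n+1)}$.
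- We determine what happens when the empirical and population terms use different directions.

The dimension-free rate is Boedihardjo's. What we offer as new is its proof by sorting.

## 2 Background

This section fixes notation and states the classical results that we use. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball of $\mathbb R^d$.

**Wasserstein Distance.** Let $\rho,\rho'$ be compactly supported probability measures on $\mathbb R$ with quantile functions $q,q'$. Then [Villani, 2003]

$$W_p^p(\rho,\rho')=\int_0^1|q-q'|^p,\qquad W_1(\rho,\rho')=\sup_{f\ 1\text{-Lipschitz}}\int f\,\mathrm d(\rho-\rho').\tag{1}$$

**Sorting.** For $z\in\mathbb R^n$, let $z^*$ be $z$ sorted in nondecreasing order. For $f:\mathbb R\to\mathbb R$, write $f(z)=(f(z_i))_{i\le n}$. The rearrangement inequality $\langle z,w\rangle\le\langle z^*,w^*\rangle$ is equivalent to

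$$\|z^*-w^*\|\le\|z-w\|.\tag{2}$$

**Gaussian Comparison.** Let $(A_t)$ and $(B_t)$ be almost surely bounded, centered Gaussian processes on a countable set. The Sudakov–Fernique inequality states that

$$\mathbb E(A_s-A_t)^2\le\mathbb E(B_s-B_t)^2\ \text{ for all }s,t\quad\Longrightarrow\quad\mathbb E\sup_tA_t\le\mathbb E\sup_tB_t.\tag{3}$$

Chatterjee [2005] gives a short proof by Gaussian integration by parts.

**Random Walk.** Let $S_k=g_1+\dots+g_k$, where the $g_i$ are independent standard Gaussians. Doob's inequality $\mathbb E\max_{k\le n}S_k^2\le4\,\mathbb ES_n^2$ [Durrett, 2019] gives

$$\mathbb E\max_{k\le n}|S_k|\le2\sqrt n.\tag{4}$$

**Stereographic Slices.** Let $\phi$ be the stereographic projection from $\mathbb S^d$ minus the north pole onto $\mathbb R^d$, where $d\ge1$. Let $\mu,\nu$ be probability measures supported on a compact subset of its domain. Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of $n$ i.i.d. samples from each. We write $\alpha,\beta,\hat\alpha,\hat\beta$ for the images of $\mu,\nu,\hat\mu_n,\hat\nu_n$ under $\phi$, and set

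$$K=\operatorname{supp}\alpha\cup\operatorname{supp}\beta,\qquad R=\operatorname{diam}K.$$

The slice $\alpha_u$ is the image of $\alpha$ under $x\mapsto\langle u,x\rangle$.

## 3 Method

The architecture of the network plays no role in the argument, so we record only its output.

**Definition 1 (Direction field).** *A direction field is a measurable map $a:\mathbb S^{d-1}\to\mathbb B$. With $\sigma$ the uniform distribution on $\mathbb S^{d-1}$, its cost is*

$$D_a(\mu,\nu)=\int_{\mathbb S^{d-1}}W_p^p\big(\alpha_{a(\theta)},\beta_{a(\theta)}\big)\,\mathrm d\sigma(\theta).$$

*A random direction field may depend, in any jointly measurable way, on the samples and on further randomness.*

By definition, $FS3W^p_{\mathcal R,p}(\mu,\nu;a_\psi)$ is $D_a(\mu,\nu)$ for the field $a$ produced by the fusion mechanism $a_\psi$. We read the theorem of Zhang et al. with three conventions.

1. The diameter $R$ is measured after stereographic projection, where the transport takes place.
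2. Directions have length at most one. The original slices are indexed by unit vectors.
3. The empirical and population terms use the same field. The original network accepts only $n$-point clouds, so it has no value at a general pair $(\mu,\nu)$. The common field may be $a_\psi(\hat\mu_n,\hat\nu_n,\cdot)$, even with $\psi$ trained on the same samples. It may also be $a_\psi(\mu,\nu,\cdot)$, for any extension of the network to measures.

Section 5 shows that none of these can simply be dropped, and Proposition 4 treats different fields. All four propositions are proved in Supplementary Material Section A.

**Proposition 1 (Sorting inequality).** *For all $z,w\in\mathbb R^n$ and all 1-Lipschitz $f,h:\mathbb R\to\mathbb R$,*

$$\|f(z)-h(w)\|\le\|f(z^*)-h(w^*)\|+2\|z-w\|.$$

Proposition 1 is the key step. Different directions put the sample in different orders, and the half-space argument has to count the resulting configurations. Here the order is discarded at the price of a term that does not involve the test functions. Sorted projections are also central to the study of max-sliced $W_2$ by Bartl and Mendelson [2022].

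**Proposition 2 (Uniform slice error).** *Let $\Delta_\alpha=\sup_{u\in\mathbb B}W_1(\hat\alpha_u,\alpha_u)$. Then*

$$\mathbb E\,\Delta_\alpha\le\frac{8\sqrt\pi\,R}{\sqrt n}.$$

*The same bound holds for $\Delta_\beta$, defined likewise.*

Proposition 2 is the bounded-support case of the upper bound in [Boedihardjo, 2024, Theorem 1.1], with an explicit constant. Our proof does not use that theorem.

**Proposition 3 (Sample complexity).** *For all $p\ge1$ and $n\ge1$, and every random direction field $a$,*

$$\mathbb E\,\big|D_a(\hat\mu_n,\hat\nu_n)-D_a(\mu,\nu)\big|\le\frac{2C_{p,R}}{\sqrt n}\le2C_{p,R}\sqrt{\frac{(d+1)\log(n+1)}{n}},\tag{5}$$

*where $C_{p,R}=8\sqrt\pi\,pR^p$.*

Proposition 3, applied to the field produced by $a_\psi$, is the theorem of Zhang et al. Their hypothesis that $a_\psi$ is Lipschitz in $\theta$ is not needed.

**Proposition 4 (Recomputed directions).** *For random direction fields $a,b$, let $\delta=\mathbb E|D_a(\mu,\nu)-D_b(\mu,\nu)|$. Then*

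$$\Big|\,\mathbb E\big|D_a(\hat\mu_n,\hat\nu_n)-D_b(\mu,\nu)\big|-\delta\,\Big|\le\frac{2C_{p,R}}{\sqrt n},\qquad\delta\le2pR^p\,\mathbb E\!\int\|a-b\|\,\mathrm d\sigma.$$

Proposition 4 covers the reading in which $a=a_\psi(\hat\mu_n,\hat\nu_n,\cdot)$ and $b=a_\psi(\mu,\nu,\cdot)$. The stated rate then holds exactly when the drift $\delta$ obeys it. For example, if $\|a-b\|\le\Lambda(\Delta_\alpha+\Delta_\beta)$ pointwise, the expected error is at most $2C_{p,R}(1+2\Lambda R)/\sqrt n$.

## 4 Proof Complexity

The passage from Proposition 2 to Proposition 3 is routine. The work lies in the uniform bound over directions, and Table 1 lists what each approach needs for it.

| Approach | Ingredients | Dimension-free |
|---|---|---|
| Half-spaces [Nguyen and Ho, 2023] | VC dimension of half-spaces, Sauer–Shelah lemma, VC inequality (symmetrization, Hoeffding's inequality, union bound), tail integration | No |
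| Nets [Niles-Weed and Rigollet, 2022] | Mean and concentration bounds for one direction, continuity in the direction, covering numbers, maximal inequality | No |
| Chaining [Boedihardjo, 2024] | Symmetrization, entropy of Lipschitz functions, Dudley's integral, chaining on a product space, majorizing measure theorem | Yes |
| Sorting (Section A) | Symmetrization, Proposition 1, inequalities (3) and (4) | Yes |

Table 1: Ingredients of the uniform bound over directions.

The half-space proof is brief when the VC inequality is quoted, but that inequality is already a uniform deviation bound for empirical measures. Neither (3) nor (4) concerns empirical measures or projections. The sorting proof has no counting, no discretization, no tail estimate and no parameter to tune.

We did not have access to the supplementary proofs of Zhang et al., or to the appendix proof for $p=2$ in [Nguyen, 2026]. They are therefore absent from the table.

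## 5 Examples

Two examples show that the rate is sharp and that the conventions of Section 3 are needed.

### 5.1 Two Points on the Circle

**Setup.** Let $d=1$, $\mu=\frac12(\delta_s+\delta_{s'})$, $\nu=\delta_s$ and $a(\theta)=\theta$. Then $R=|\phi(s)-\phi(s')|$.

**Results.** The error equals $R^p|Z|/(2n)$, where $Z$ is a sum of $n$ independent uniform signs. Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{n/3}$. The expected error is thus at least $R^p/\sqrt{12n}$, so the first bound in (5) has the right order in $n$ and $R$.

Now move $s'$ toward the north pole, keeping its spherical distance from $s$ fixed. Then $R\to\infty$, so the spherical diameter cannot replace $R$. Multiplying the directions by $c>0$ multiplies the error by $c^p$, so their length must also be bounded.

### 5.2 A Mechanism Sensitive to Its Input

**Setup.** Let $d=2$, let $n$ be odd, and take $\alpha=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\beta=\delta_0$, so that $R=2$. Given two input measures, let $m$ be the first coordinate of the sum of the means of their stereographic images. Put $\tau=\min(1,n|m|)$, and let the mechanism return the unit vector along $(1-\tau)e_1+\tau e_2$. This mechanism is symmetric in the measures, continuous in their means and constant in $\theta$.

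**Results.** At the population pair, $m=0$, the direction is $e_1$, and the cost is $1$. At every empirical pair, $|m|\ge1/n$, the direction is $e_2$, and the cost is $0$. With separately computed directions the error is therefore $1$ for every odd $n$, whereas the claimed bound tends to zero. Under this reading, Lipschitz continuity in $\theta$ alone does not imply the theorem.

## 6 Conclusion

Sorting, which makes sliced distances fast to compute, also yields their sample complexity. For FS3W it gives a short proof of a dimension-free bound that holds however the directions were learned. If the directions are recomputed at the population measures, the only further error is the drift in Proposition 4.

## Supplementary Material

## A Proofs

A common translation of $\alpha$, $\beta$ and the projected samples changes none of $D_a$, $\Delta_\alpha$, $\Delta_\beta$. We therefore assume $0\in K$, so that $\|x\|\le R$ on $K$. We also assume $R>0$, since otherwise all errors vanish.

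### A.1 Proof of Proposition 1

Permuting coordinates preserves the norm, and $h$ is 1-Lipschitz. Hence

$$\begin{aligned}\|f(z)-h(w)\|&\le\|f(z)-h(z)\|+\|z-w\|\\&=\|f(z^*)-h(z^*)\|+\|z-w\|\\&\le\|f(z^*)-h(w^*)\|+\|z^*-w^*\|+\|z-w\|.\end{aligned}$$

Apply (2). ∎

### A.2 Proof of Proposition 2

Let $X_1,\dots,X_n$ be the samples from $\alpha$. For $u\in\mathbb B$, put

$$z_u=(\langle u,X_i\rangle)_{i\le n},\qquad m_u=\max_{x\in K}\langle u,x\rangle.$$

All suprema below run over pairs $(u,f)$ with $u\in\mathbb B$, $f$ 1-Lipschitz and $f(m_u)=0$. The last condition loses nothing in (1), because constants cancel. Since $C(K)$ is separable, we may restrict to a countable set of pairs whose functions $f(\langle u,\cdot\rangle)$ are uniformly dense among all such functions on $K$.

**Symmetrization.** This step is standard. Let $z'_u$ be formed from an independent copy of the sample. Let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, with sign vector $\varepsilon$. Then

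$$\begin{aligned}n\,\mathbb E\Delta_\alpha&\le\mathbb E\sup\langle\mathbf 1,f(z_u)-f(z'_u)\rangle=\mathbb E\sup\langle\varepsilon,f(z_u)-f(z'_u)\rangle\\&\le2\,\mathbb E\sup\langle\varepsilon,f(z_u)\rangle\le\sqrt{2\pi}\;\mathbb E\sup\langle g,f(z_u)\rangle.\end{aligned}\tag{6}$$

The first inequality follows from (1) and Jensen's inequality. The equality holds because exchanging any $X_i$ with its copy preserves the joint law. The last inequality is Jensen's again, using $\mathbb E[g\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon$.

**Comparison.** Fix the sample, and let $g'$ be an independent copy of $g$. As in the classical bound for the norm of a Gaussian matrix [Vershynin, 2018, Section 7.3], we compare with a sum of two independent processes:

$$A_{u,f}=\langle g,f(z_u)\rangle,\qquad B_{u,f}=\sqrt2\,\langle g,f(z_u^*)\rangle+2\sqrt2\,\langle g',z_u\rangle.$$

Both are almost surely bounded, since $z_u$ and $f(z_u)$ have entries in $[-R,R]$. By Proposition 1 and $(s+t)^2\le2s^2+2t^2$,

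$$\mathbb E(A_{u,f}-A_{v,h})^2\le2\|f(z_u^*)-h(z_v^*)\|^2+8\|z_u-z_v\|^2=\mathbb E(B_{u,f}-B_{v,h})^2.$$

So (3) gives $\mathbb E\sup A\le\mathbb E\sup B$.

**Summation by parts.** Let $t_1\le\dots\le t_n$ be the entries of $z_u^*$, and put $t_{n+1}=m_u\ge t_n$. Since $f(t_{n+1})=0$ and $t_{n+1}-t_1\le R$,

$$\langle g,f(z_u^*)\rangle=\sum_{k=1}^nS_k\big(f(t_k)-f(t_{k+1})\big)\le R\max_{k\le n}|S_k|.$$

The right side does not depend on $(u,f)$, and by (4) its mean is at most $2R\sqrt n$. For the linear term,

$$\mathbb E\sup\langle g',z_u\rangle\le\mathbb E\Big\|\sum_ig_i'X_i\Big\|\le\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le R\sqrt n.$$

Thus $\mathbb E\sup B\le4\sqrt2\,R\sqrt n$ for every fixed sample. Substituting in (6) gives $n\,\mathbb E\Delta_\alpha\le8\sqrt\pi\,R\sqrt n$. The same argument applies to $\beta$. ∎

### A.3 Proof of Proposition 3

We reduce $W_p^p$ to $W_1$, as in [Nietert et al., 2022]. Fix $u\in\mathbb B$, and let $\hat q,\hat r,q,r$ be the quantile functions of $\hat\alpha_u,\hat\beta_u,\alpha_u,\beta_u$. Both $|\hat q-\hat r|$ and $|q-r|$ take values in $[0,R]$, where $t\mapsto t^p$ is $pR^{p-1}$-Lipschitz. By (1),

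$$\big|W_p^p(\hat\alpha_u,\hat\beta_u)-W_p^p(\alpha_u,\beta_u)\big|\le pR^{p-1}\int_0^1\big(|\hat q-q|+|\hat r-r|\big)\le pR^{p-1}(\Delta_\alpha+\Delta_\beta).\tag{7}$$

This holds for all $u$ simultaneously, so we may put $u=a(\theta)$ however $a$ depends on the samples. Integrating in $\theta$, taking expectations and applying Proposition 2 gives the first inequality in (5). The second holds because $(d+1)\log(n+1)\ge2\log2>1$. ∎

### A.4 Proof of Proposition 4

The first claim follows from Proposition 3 and the triangle inequality.

For the second, let $u,v\in\mathbb B$. Coupling $\langle u,X\rangle$ with $\langle v,X\rangle$ for $X\sim\alpha$ gives $W_1(\alpha_u,\alpha_v)\le R\|u-v\|$, and likewise for $\beta$. The quantile argument of (7), applied to the pairs $(\alpha_u,\beta_u)$ and $(\alpha_v,\beta_v)$, then yields

$$\big|W_p^p(\alpha_u,\beta_u)-W_p^p(\alpha_v,\beta_v)\big|\le2pR^p\|u-v\|.$$

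Put $u=a(\theta)$ and $v=b(\theta)$, integrate in $\theta$, and take expectations. ∎
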